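# Exact SDP Relaxations for Single-Layer ReLU Networks: A Short Proof under Weight and Sign Conditions, and a Counterexample without Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azuma, Kim and Yamashita state that a semidefinite programming (SDP) relaxation for verifying a single-layer ReLU network is exact in two cases. The first is a Euclidean ball of inputs, with no further assumption. The second is a box of inputs, with identity weights and nonnegative preactivations at the center. The first assertion is false already for one neuron, so their theorem cannot be proved as stated. We prove the second assertion in full from one chain of elementary inequalities. The same argument covers the ball when the weight rows are pairwise orthogonal and the preactivations at the center are nonnegative. For the ball with arbitrary weights, we give a necessary and sufficient condition for exactness of the relaxation without additional cuts, in terms of a global minimizer of the original problem.

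**Key words.** Neural network, Safety verification, Exact semidefinite relaxation, Gram matrix, Counterexample.

**MSC Classification.** 90C20, 90C22, 90C26.

## 1 Introduction

Consider the single-layer neural network

$$f(x)=\phi(Wx+b),\qquad W\in\mathbb R^{n_1\times n_0},\quad b\in\mathbb R^{n_1},$$

where $\phi(s)=\max\{0,s\}$ is applied to each entry. The input set is

$$\mathcal X_q=\{x \mid \|x-\hat x\|_q\le\rho\},\qquad \rho>0,\quad q\in\{2,\infty\}.$$

As in [1, 2], we call $\mathcal X_2$ ellipsoidal and $\mathcal X_\infty$ rectangular. Deciding whether $f(\mathcal X_q)$ lies in a half-space with normal $c$ amounts to computing

$$p^*=\min\{2c^\top f(x)\mid x\in\mathcal X_q\}.\tag{1}$$

Problem (1) can be written as a quadratically constrained quadratic program. Its SDP relaxation goes back to Raghunathan et al. [8], and the dual of the relaxation is the DeepSDP of Fazlyab et al. [7]. The main theorem of Azuma, Kim and Yamashita [1], based on their paper [2], asserts that the relaxation is exact in each of the following cases:

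- **(E)** $q=2$, with arbitrary $W$, $b$ and $\hat x$;
- **(R)** $q=\infty$, $W=I$ and $\hat x\ge -b$.

It adds that DeepSDP is then exact under strong duality. Their method splits the relaxation into an inner and an outer problem. It then seeks an optimal solution with collinear Gram vectors, using a projection theorem and the Karush–Kuhn–Tucker (KKT) conditions.

**We do not prove the theorem as stated, because (E) is false.** Our results are as follows.

1. Example 3.2 refutes (E) with one input and one neuron.
2. Theorem 4.1 proves (R) at full strength, and simultaneously proves (E) under the assumptions $W=I$ and $\hat x\ge-b$. The whole proof is Lemma 3.1 and a substitution. It uses no decomposition, optimality condition or collinearity criterion, because *every feasible* output of the relaxation turns out to be a true output.
3. Corollary 4.2 shows that, when $W\hat x+b\ge0$, it suffices that $W$ be diagonal or, for $q=2$, have pairwise orthogonal rows.
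4. For the relaxation without additional cuts, Theorem 5.2 characterizes the instances on which (E) holds, through a condition at a global minimizer of (1).

Several earlier ideas are close to ours. The Gram-vector geometry of a relaxed ReLU is due to Raghunathan et al. [8] and was developed by Zhang [9], who characterized one-neuron exactness for a related least-squares problem. It is known that the SDP can be weaker than the linear relaxation on a single neuron [8], which motivated the cuts of Batten et al. [4]. Example 3.2 is an instance of that phenomenon. We have not seen its conflict with (E) recorded, and (E) is still quoted in [3, Section 2.3]; the order-2 relaxations studied in [3] are not considered here. Chiu et al. [5, Section 5] proved exactness on the ball for $W=I$ and $b=\hat x=0$, allowing an extra linear term in the objective, by computing both optimal values.

Section 2 fixes the relaxation. Section 3 treats one neuron, and Section 4 completes the short proof. Section 5, which is not needed for that proof, treats arbitrary weights. Section 6 concludes.

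## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $W_i$ for the $i$th row of $W$, and $A\bullet B$ for the Frobenius inner product. Our $W,b,x,y$ are $W^0,b^0,x^0,x^1$ in [1]. The vector of preactivations at the center is

$$a:=W\hat x+b .$$

### 2.2 SDP relaxation and DeepSDP

The primal SDP relaxation of (1) is

$$
\begin{aligned}
p_{\rm SDP}=\min\quad&2c^\top y\\
\text{s.t.}\quad&y\ge0,\qquad y\ge Wx+b,\\
&Y_{ii}\le\textstyle\sum_jW_{ij}Z_{ij}+b_iy_i,\qquad i=1,\dots,n_1,\\
&\|r\|_q\le\rho,\qquad
G:=\begin{bmatrix}1&x^\top&y^\top\\x&X&Z^\top\\y&Z&Y\end{bmatrix}\succeq O,
\end{aligned}\tag{2}
$$

where $r_j:=(X_{jj}-2\hat x_jx_j+\hat x_j^2)^{1/2}$. For $q=2$, the input constraint is the linear inequality $\sum_jr_j^2\le\rho^2$ of [1]. For $q=\infty$, it consists of the linear inequalities $r_j^2\le\rho^2$ of [2, Section 3.2.1].

Each $x\in\mathcal X_q$ gives a rank-1 feasible matrix with $y=f(x)$, so $p_{\rm SDP}\le p^*$. The relaxation is *exact* if equality holds. DeepSDP is the dual of (2). Its value is at most $p_{\rm SDP}$, with equality under strong duality.

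### 2.3 Gram matrix representation

A matrix $G\succeq O$ as in (2) is the Gram matrix of vectors $e,u^1,\dots,u^{n_0},v^1,\dots,v^{n_1}$ with $\|e\|=1$. Put $w^i:=\sum_jW_{ij}u^j+b_ie$. Then

$$x_j=e^\top u^j,\qquad y_i=e^\top v^i,\qquad r_j=\|u^j-\hat x_je\|,$$

and the constraints of (2) become

$$e^\top v^i\ge\max\{0,e^\top w^i\},\qquad \|v^i\|^2\le (w^i)^\top v^i\quad(i=1,\dots,n_1),\qquad \|r\|_q\le\rho.\tag{3}$$

Conversely, any vectors satisfying (3) with $\|e\|=1$ give a feasible $G$.

The formulation in [2] also allows equality in the middle constraint of (3), and the valid cuts

$$\|v^i-v^k\|^2\le(w^i-w^k)^\top(v^i-v^k),\qquad i<k.\tag{4}$$

These changes keep the rank-1 feasible matrices, so they preserve exactness. Examples 3.2 and 4.3 remain feasible under both changes.

## 3 Analysis of a single neuron

The following estimate is all that the short proof needs.

**Lemma 3.1.** *Let $\|e\|=1$, $e^\top v\ge e^\top w$ and $\|v\|^2\le w^\top v$. Then, for every $\alpha\ge0$,*

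$$|e^\top v-\alpha|\le\|w-\alpha e\|.$$

*Proof.* Put $\delta=\|w-\alpha e\|$. The Cauchy–Schwarz inequality gives $\|v\|^2\le\|w\|\|v\|$, so $\|v\|\le\|w\|$. Hence

$$\alpha-\delta\;\le\; e^\top w\;\le\; e^\top v\;\le\;\|v\|\;\le\;\|w\|\;\le\;\alpha+\delta.\qquad\square$$

Only the last inequality uses $\alpha\ge0$. With a negative preactivation at the center, exactness itself can fail.

**Example 3.2 (assertion (E) is false).** Take

$$n_0=n_1=1,\quad W=1,\quad b=-1,\quad \hat x=0,\quad\rho=1,\quad c=-1.$$

The function $f(x)=\max\{0,x-1\}$ vanishes on $\mathcal X_2=[-1,1]$, so $p^*=0$. Now consider

$$G=\begin{bmatrix}1&1/2&1/4\\1/2&1&1/2\\1/4&1/2&1/4\end{bmatrix}.$$

This is the Gram matrix of $e=(1,0)^\top$, $u=(1/2,\sqrt3/2)^\top$ and $v=u/2$, so $G\succeq O$. The other constraints of (2) hold as well:

$$y=\tfrac14\ge0,\qquad y\ge x+b=-\tfrac12,\qquad Y=\tfrac14=Z+by,\qquad r^2=X=1.$$

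Therefore

$$p_{\rm SDP}\le-\tfrac12<0=p^*.$$

By weak duality, DeepSDP is not exact either. The quadratic ReLU constraint holds with equality, and a single neuron has no cuts (4).

**Remark 3.3.** The example locates the error in the proof of (E) in [1]. There, $\Psi(v)$ denotes the least value of $\sum_jr_j^2$ compatible with given vectors $v^i$. The minimizing $u^j$ are written as $m_je+\sum_iM_{ij}v^i$. Each $v^i$ is then projected onto the line through $e$, with $m$ and $M$ held fixed.

However, $m$ and $M$ come from KKT multipliers that depend on the $v^i$, and the projection can destroy feasibility. In Example 3.2 we have $\Psi(v)\le1$. For the projected vector $e/4$, the middle constraint of (3) forces $e^\top u\ge5/4$, so $\Psi(e/4)\ge25/16>\rho^2$.

## 4 Exactness for single-layer networks

We now prove (R), together with its analogue for the ball.

**Theorem 4.1.** *Let $W=I$, $\hat x\ge-b$ and $q\in\{2,\infty\}$. Then every feasible point of (2) satisfies $y\in f(\mathcal X_q)$. Consequently, for every $c$, the relaxation (2) is exact and has a rank-1 optimal solution, and DeepSDP is exact under strong duality.*

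*Proof.* Take a feasible point and put $\tilde x:=y-b$. Apply Lemma 3.1 to $v^i$ and $w^i=u^i+b_ie$, with $\alpha=\hat x_i+b_i\ge0$. It gives

$$|\tilde x_i-\hat x_i|\le\|u^i-\hat x_ie\|=r_i\qquad\text{for all }i.$$

Thus $\|\tilde x-\hat x\|_q\le\|r\|_q\le\rho$, and $f(\tilde x)=\phi(y)=y$ because $y\ge0$.

It follows that $2c^\top y\ge p^*$ at every feasible point, so $p_{\rm SDP}=p^*$. The rank-1 matrix of any minimizer of (1) attains this value. Under strong duality, DeepSDP has the same value. $\square$

The same lemma handles more general weights.

**Corollary 4.2.** *Let $W\hat x+b\ge0$. The conclusions of Theorem 4.1 hold if $W$ is diagonal and $q\in\{2,\infty\}$, or if the rows of $W$ are pairwise orthogonal and $q=2$.*

*Proof.* Let $U$ be the matrix with rows $(u^j-\hat x_je)^\top$. Then $w^i-a_ie=(W_iU)^\top$, so Lemma 3.1 gives $|y_i-a_i|\le\|W_iU\|$. In particular, $y_i=a_i$ whenever $W_i=0$. Put

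$$d:=\sum_{i:\,W_i\ne0}\frac{y_i-a_i}{\|W_i\|^2}\,W_i^\top .$$

In both cases the rows are orthogonal, so $Wd=y-a$ and $f(\hat x+d)=y$. It remains to check that $\|d\|_q\le\rho$. If $W$ is diagonal, then $|d_j|\le r_j$ for all $j$. If $q=2$, Bessel's inequality applied to each column of $U$ gives

$$\|d\|^2\le\sum_{i:\,W_i\ne0}\frac{\|W_iU\|^2}{\|W_i\|^2}\le U\bullet U=\|r\|^2\le\rho^2.\qquad\square$$

Example 3.2 shows that the sign condition cannot be dropped. The condition on $W$ cannot be dropped either.

**Example 4.3.** Let $f(x)=(\phi(1+x),\phi(1-x))^\top$ on $[-1,1]$ and $c=(-1,-1)^\top$. Here $a=(1,1)^\top$. The two outputs always sum to $2$, so $p^*=-4$.

Take orthonormal vectors $e,u$, so that $w^1=e+u$ and $w^2=e-u$, and set $v^i=(w^i+\sqrt2\,e)/2$. Then

$$e^\top v^i=\tfrac{1+\sqrt2}{2}\ge1=e^\top w^i,\qquad \|v^i\|^2=(w^i)^\top v^i=1+\tfrac{\sqrt2}{2},\qquad r=1.$$

Thus (3) holds, and the cut (4) reads $1\le2$. Hence $p_{\rm SDP}\le-2(1+\sqrt2)<p^*$.

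## 5 Ellipsoidal input sets with arbitrary weights

This section determines when (E) holds. All statements concern (2) without the cuts (4). Unless stated otherwise, $q=2$.

### 5.1 Elimination of the output variables

Let $N:=\{i\mid c_i<0\}$ and

$$K:=\{(\zeta,S)\mid \zeta\in\mathbb R^{n_0},\ S\succeq O,\ \|\zeta\|^2+\operatorname{tr}S\le\rho^2\}.$$

With $\tau:=a+W\zeta$, define

$$\Phi(\zeta,S):=\sum_{i\notin N}c_i\phi(\tau_i)+\sum_{i\in N}\frac{c_i}{2}\Bigl(\tau_i+\sqrt{\tau_i^2+W_iSW_i^\top}\Bigr).\tag{5}$$

Note that $\Phi(\zeta,O)=c^\top f(\hat x+\zeta)$. The next lemma expresses the spherical-cap geometry of [8, 9] in these coordinates. A related formulation appears in [6, Appendix A].

**Lemma 5.1.** *For $q=2$, we have $p_{\rm SDP}=2\min_K\Phi$.*

*Proof.* Put $\zeta=x-\hat x$ and $S=X-xx^\top$. Then

$$\|r\|^2=\|\zeta\|^2+\operatorname{tr}S,\qquad e^\top w^i=\tau_i,\qquad\|w^i\|^2=\tau_i^2+W_iSW_i^\top.$$

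By the Schur complement, the choices of $e,u^1,\dots,u^{n_0}$ with $\|r\|\le\rho$ yield exactly the points of $K$.

Fix such a choice. The vectors $v^i$ can then be chosen independently. The middle constraint of (3) is equivalent to $\|2v^i-w^i\|\le\|w^i\|$, so

$$\phi(\tau_i)\le y_i\le\tfrac12(\tau_i+\|w^i\|).$$

The two bounds are attained by $v^i=\phi(\tau_i)e$ and $v^i=\frac12(w^i+\|w^i\|e)$, both of which satisfy (3). The objective is minimized by the lower bound for $i\notin N$ and the upper bound for $i\in N$. $\square$

In particular, (2) is exact whenever $c\ge0$, since $\Phi$ is then independent of $S$. A zero row of $W$ adds only a constant to $\Phi$, so such rows may be deleted.

### 5.2 A necessary and sufficient condition

The subdifferential $\partial\phi(s)$ is $\{0\}$, $[0,1]$ or $\{1\}$ according as $s<0$, $s=0$ or $s>0$. The condition below is a Lagrangian optimality certificate of the kind familiar from trust-region problems. Matrix inequalities of the form (7), with free multipliers as coefficients, occur in [6].

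**Theorem 5.2.** *Let $q=2$ and suppose that $W$ has no zero row. Let $\hat x+z$ be any global minimizer of (1), and put $t:=a+Wz$. Then (2) is exact if and only if $t_i\ne0$ for all $i\in N$ and there exist $\gamma\ge0$ and $\theta_i\in\partial\phi(t_i)$, $i=1,\dots,n_1$, such that*

$$\sum_ic_i\theta_iW_i^\top+2\gamma z=0,\qquad\gamma(\rho^2-\|z\|^2)=0,\tag{6}$$

$$H:=\sum_{i\in N}\frac{|c_i|}{4|t_i|}\,W_i^\top W_i\preceq\gamma I.\tag{7}$$

*Proof.* By Lemma 5.1, exactness means that $(z,O)$ minimizes $\Phi$ on $K$.

*Sufficiency.* Let $(\zeta,S)\in K$. For $i\notin N$ we have $\phi(\tau_i)\ge\theta_i\tau_i$. For $i\in N$, the inequality $\sqrt s\le(s+t_i^2)/(2|t_i|)$, valid for $s\ge0$, gives

$$\frac12\Bigl(\tau_i+\sqrt{\tau_i^2+W_iSW_i^\top}\Bigr)\le\theta_i\tau_i+\frac{(\tau_i-t_i)^2+W_iSW_i^\top}{4|t_i|}.$$

Multiply these inequalities by the $c_i$ and add. Using $\theta_it_i=\phi(t_i)$, (6) and (7), we obtain

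$$
\begin{aligned}
\Phi(\zeta,S)-\Phi(z,O)&\ge-2\gamma z^\top(\zeta-z)-(\zeta-z)^\top H(\zeta-z)-H\bullet S\\
&\ge\gamma\bigl(\|z\|^2-\|\zeta\|^2-\operatorname{tr}S\bigr)\\
&=\gamma\bigl(\rho^2-\|\zeta\|^2-\operatorname{tr}S\bigr)\ge0.
\end{aligned}
$$

*Necessity.* Let $(z,O)$ minimize $\Phi$ on $K$. Suppose that $t_k=0$ for some $k\in N$. For $0<\varepsilon<1$, the point $\bigl((1-\varepsilon)z,\ \varepsilon\rho^2I/n_0\bigr)$ lies in $K$. The value of $\Phi$ there is at most

$$\Phi(z,O)+C\varepsilon-\tfrac12|c_k|\,\rho\,\|W_k\|\sqrt{\varepsilon/n_0}$$

for a constant $C$. Indeed, $\tau_k$ is proportional to $\varepsilon$, and every other term of (5) is at most its value at $S=O$, which is Lipschitz in $\zeta$. This contradicts minimality for small $\varepsilon$.

Hence $t_i\ne0$ for $i\in N$. This determines $\theta_i$ for these indices and makes the second sum in (5) differentiable at $(z,O)$. Replacing that sum by its linearization gives the convex function

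$$L(\zeta,S)=\sum_{i\notin N}c_i\phi(\tau_i)+\sum_{i\in N}c_i\theta_i\tau_i-H\bullet S.$$

The functions $L$ and $\Phi$ have the same directional derivatives at $(z,O)$. Since $K$ is convex, $(z,O)$ also minimizes $L$ on $K$.

The constraint $\|\zeta\|^2+\operatorname{tr}S\le\rho^2$ is strict at $(0,O)$, so Slater's condition provides a multiplier $\gamma\ge0$. It satisfies $\gamma(\rho^2-\|z\|^2)=0$, and $(z,O)$ minimizes

$$L(\zeta,S)+\gamma(\|\zeta\|^2+\operatorname{tr}S)$$

over all $\zeta\in\mathbb R^{n_0}$ and $S\succeq O$. Minimality in $S$ gives (7). Minimality in $\zeta$, with the sum rule for subdifferentials, gives the first equation of (6). $\square$

### 5.3 Sharpness of the assumptions

First, the class of weight matrices in Corollary 4.2 cannot be enlarged for the ball.

**Corollary 5.3.** *Fix $W$, $\hat x$ and $\rho>0$, and let $q=2$. The relaxation (2) is exact for all $c$ and all $b\ge-W\hat x$ if and only if the rows of $W$ are pairwise orthogonal.*

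*Proof.* Sufficiency is Corollary 4.2. For necessity, suppose that $W_1W_2^\top\ne0$. Set $c_i=a_i=0$ for $i>2$, which removes these rows from (5). Absorb $\rho$ into $W$, and rescale each triple $(W_i,a_i,c_i)$ to $(\kappa_iW_i,\kappa_ia_i,c_i/\kappa_i)$ with $\kappa_i>0$. We may thus assume $\rho=\|W_1\|=\|W_2\|=1$. Put

$$g=W_1W_2^\top\neq0,\qquad \sigma=\sqrt{1-g^2}=\|W_2-gW_1\|=\|W_1-gW_2\|<1.$$

*Case $g>0$.* Choose $a_1=0$, $a_2\in(\sigma,1)$, $c_1=-1$ and $c_2=1/(a_2-\sigma)$. If $\|\zeta\|\le1$ and $\tau_1\ge0$, then

$$\tau_2=a_2+g\tau_1+(W_2-gW_1)\zeta\ge a_2-\sigma,$$

so $c_2\phi(\tau_2)\ge1\ge\tau_1$. Hence $\Phi(\cdot,O)\ge0$ on the unit ball. The value $0$ is attained at the interior point $z=-a_2W_2^\top$. There (6) forces $\gamma=0$, and (7) fails.

*Case $g<0$.* Choose $a_1=1$, $a_2=(1-\sigma)/|g|$, $c_1=-1$ and $c_2=g$. Then

$$-\Phi(\zeta,O)=\max\{0,\ \tau_1,\ |g|\tau_2,\ \tau_1+|g|\tau_2\}.$$

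On the unit ball, these four functions have maxima $0$, $2$, $1-\sigma+|g|\le2$ and $2$. So $z=W_1^\top$ minimizes $\Phi(\cdot,O)$, with $t_1=2$ and $t_2=-\sigma(1-\sigma)/|g|$.

If $\sigma=0$, then $t_2=0$ and Theorem 5.2 rules out exactness. Otherwise $\theta=(1,0)$, and (6) gives $\gamma=1/2$. Then (7) fails, because

$$W_2HW_2^\top\ge\frac{|g|}{4|t_2|}=\frac{1+\sigma}{4\sigma}>\frac12.\qquad\square$$

Second, for a given radius, the sign condition in (R) can be weakened to a sharp threshold.

**Corollary 5.4.** *Let $q=\infty$ and $W=I$. Then (2) is exact if and only if $\hat x_i+b_i\ge-\rho/2$ for every $i$ with $c_i<0$.*

*Proof.* With $e$ fixed, the constraints (3) separate over the pairs $(u^i,v^i)$. Problem (1) also separates. So $p^*-p_{\rm SDP}$ is a sum of nonnegative one-neuron gaps, and it suffices to treat $n_0=n_1=1$, where $\mathcal X_\infty=\mathcal X_2$.

If $c\ge0$, the gap is zero by Lemma 5.1. If $c<0$, apply Theorem 5.2 with $z=\rho$ and $t=a+\rho$.

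- If $t=0$, the relaxation is not exact.
- If $t<0$, then (6) gives $\gamma=0$, and (7) fails.
- If $t>0$, then (6) gives $\gamma=|c|/(2\rho)$, and (7) becomes $t\ge\rho/2$, that is, $a\ge-\rho/2$. $\square$

For one neuron, this threshold agrees with the limit of Zhang's condition [9, Theorem 2.1] as his target interval grows to a half-line.

## 6 Conclusion

The rectangular assertion of [1], which assumes $W=I$ and $\hat x\ge-b$, follows from the Cauchy–Schwarz and triangle inequalities. The unconditional ellipsoidal assertion is false. It becomes true, by the same short argument, when $W\hat x+b\ge0$ and the rows of $W$ are pairwise orthogonal. For arbitrary weights, Theorem 5.2 characterizes exactness of (2) on the ball. The cuts (4) do not restore the unconditional assertion, and we have not characterized exactness in their presence.
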